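\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Local stabilization of rock-scissors-paper dynamics by two
adaptation rates follows from a quadratic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cyclically competing strategies tend to oscillate in abundance. Masuda
(2008) showed that coexistence in the symmetric rock-scissors-paper
game is locally stabilized when two equally large groups of players
adapt at different rates, provided that players sometimes imitate less
successful ones. The proof expands the Routh-Hurwitz minors of a
quartic polynomial to first order around the zerosum game. We give a
shorter proof that uses only the sum and the product of the roots of a
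complex quadratic. No expansion is needed, so the stability threshold
is obtained exactly. A convexity argument then shows that, under the
same imitation rule, finitely many rates that are not all equal make an
interior equilibrium of any smooth game locally asymptotically stable,
as long as its replicator eigenvalues are nonzero and have nonpositive
real parts. All results concern infinite, well-mixed populations.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Many communities contain three types, each of which outcompetes one of
the others and loses to the third. This rock-scissors-paper (RSP)
relation has been documented in lizards (Sinervo and Lively, 1996) and
bacteria (Kerr et al., 2002), and it recurs in models of social
dilemmas (Szolnoki et al., 2014). It does not by itself secure
coexistence. Under the replicator dynamics, the zerosum RSP game has
undamped oscillations, and the oscillations grow if a defeat costs more
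than a victory earns (Zeeman, 1980; Hofbauer and Sigmund, 1998).

Known sources of damping include spatial structure (Kerr et al., 2002),
mutation (Mobilia, 2010), and unequal numbers of contacts (Masuda and
Konno, 2006). Masuda (2008) found that unequal speeds of imitation
suffice, even in a well-mixed population. His model has two groups with
adaptation rates $\beta_x$ and $\beta_y$, who play the RSP game in which
the winner gains $1+\epsilon$ and the loser pays $1$. His main theorem,
derived in Sec.~3 of that paper, concerns the local stability of the
coexistence equilibrium. For $\epsilon>0$, the equilibrium is
asymptotically stable. For $\epsilon=0$, it is asymptotically stable if
and only if $\beta_x\neq\beta_y$. For small negative $\epsilon$, it is
unstable with equal rates and stable with sufficiently different rates,
the condition being given to first order in $\epsilon$.

The original proof computes a $4\times4$ Jacobian, its characteristic
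polynomial, and four Routh-Hurwitz minors. We know of no other proof in
the literature. Later work on related models has met similar algebra.
For RSP games on networks with two degrees, Sch\"utt and Claussen
(2010) found the Routh-Hurwitz criterion of little help and turned to
bounds and numerical evaluation. Como et al.\ (2021) described the
equilibria of a class of imitation dynamics that includes Masuda's, but
their convergence theorem is for potential games.

In this work, we prove the theorem in three short steps. Writing the
dynamics in terms of the pooled population makes the linearization
immediate. A complex coordinate, the usual tool for cyclically
symmetric games (Hofbauer and Sigmund, 1998), reduces the eigenvalue
equation to a quadratic. Finally, we translate the two roots parallel
to the imaginary axis until their product is real, and the sign of this
product decides stability. The last step amounts to the quadratic case
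of the classical stability test for complex polynomials (Frank, 1946),
and we carry it out in full. The only result that we use without proof
is the principle of linearized stability.

\section{Model}\label{sec:model}

\subsection{Replicator dynamics}\label{sub:replicator}

Let $p=(p_1,\ldots,p_m)$, with $\sum_ip_i=1$, list the proportions of
$m$ strategies. The fitness $f_i$ of strategy $i$ is a continuously
differentiable function of $p$. The replicator dynamics are
$dp/dt=R(p)$, where
\begin{equation}
R_i(p)=p_i\sum_j(f_i-f_j)p_j .
\label{eq:repl}
\end{equation}
A state $p^*$ with positive entries is an equilibrium exactly when
$f_1=\cdots=f_m$ there. Deviations from $p^*$ belong to
$T=\{v\in\mathbb{R}^m:\sum_iv_i=0\}$, and we write $J:T\to T$ for the
Jacobian of $R$ at $p^*$.

These dynamics arise when a player with strategy $j$ who meets a player
with strategy $i$ imitates at rate $G(f_i-f_j)$. Following Masuda
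(2008), we assume throughout that $G$ is differentiable, that $G'>0$,
that $G(s)\to0$ as $s\to-\infty$, and that
\begin{equation}
G(s)-G(-s)=s .
\label{eq:G}
\end{equation}
In particular, $g=G(0)$ is positive.

Stability is always meant locally. An equilibrium is neutrally stable
if it is Lyapunov stable but not asymptotically stable. The principle
of linearized stability concerns a system $dv/dt=Mv+o(|v|)$ with a
continuous right-hand side. It states that the origin is asymptotically
stable if all eigenvalues of $M$ have negative real parts, and unstable
if one has a positive real part (Coddington and Levinson, 1955,
Chap.~13, Theorems 1.1 and 1.2).

\subsection{Extended replicator dynamics}\label{sub:extended}

In Masuda's model, two groups of equal size have strategy distributions
$x$ and $y$ and adaptation rates $\beta_x,\beta_y>0$. Fitness is
evaluated at the pooled distribution $p=(x+y)/2$. The first group obeys
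\begin{equation}
\frac{1}{\beta_x}\frac{dx_i}{dt}
=x_i\sum_j(f_i-f_j)x_j+y_i\sum_jG(f_i-f_j)x_j-x_i\sum_jG(f_j-f_i)y_j,
\label{eq:original}
\end{equation}
and the second obeys the same equation with $x$ and $y$ exchanged.

For fixed $p$, define a linear map $L(p):\mathbb{R}^m\to T$ by
\[
[L(p)v]_i=p_i\sum_jG(f_i-f_j)v_j-v_i\sum_jG(f_j-f_i)p_j .
\]
Applying Eq.~\eqref{eq:G} to the first sum in Eq.~\eqref{eq:original}
turns the model into
\begin{equation}
\frac{dx}{dt}=2\beta_xL(p)x,\qquad \frac{dy}{dt}=2\beta_yL(p)y .
\label{eq:extended}
\end{equation}
We need two properties of $L$:
\begin{equation}
L(p)p=R(p),\qquad L(p^*)v=-gv\quad(v\in T).
\label{eq:L}
\end{equation}
The first is Eq.~\eqref{eq:G} again. The second holds because every
imitation rate equals $g$ at $p^*$.

The interior equilibria of Eq.~\eqref{eq:extended} are precisely the
states $x=y=p^*$, where $p^*$ is an interior equilibrium of the
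replicator dynamics. Indeed, averaging $L(p)x=0$ and $L(p)y=0$ gives
$R(p)=0$, and then $0=L(p)(x-y)=-g(x-y)$. The converse follows from
$L(p^*)p^*=0$.

To linearize, denote deviations from $p^*$ by $\Delta x$, $\Delta y$,
and $\Delta p$. Since $x-p\in T$ and $L$ is continuous,
Eq.~\eqref{eq:L} gives
\begin{equation}
L(p)x=R(p)+L(p)(x-p)
=(J+g)\Delta p-g\Delta x+o(|\Delta x|+|\Delta p|).
\label{eq:linear}
\end{equation}
The same holds with $y$ in place of $x$.

\section{Analysis of the RSP games}\label{sec:rsp}

We now set $m=3$ and, with Masuda's normalization,
\begin{equation}
f=A(x+y)=2Ap,\qquad
A=\begin{pmatrix}
0&-1&1+\epsilon\\
1+\epsilon&0&-1\\
-1&1+\epsilon&0
\end{pmatrix},
\label{eq:payoff}
\end{equation}
where $\epsilon$ is any real number. We measure heterogeneity by
\[
h=\frac{|\beta_x-\beta_y|}{\beta_x+\beta_y}\in[0,1).
\]

\begin{theorem}\label{thm:main}
Let $G$ be as in Sec.~\ref{sub:replicator}, and let
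$\beta_x,\beta_y>0$. The dynamics \eqref{eq:extended} with payoffs
\eqref{eq:payoff} have a unique interior equilibrium,
$x=y=(1/3,1/3,1/3)$.
\begin{enumerate}
\item[(a)] If $\epsilon>0$, it is asymptotically stable.
\item[(b)] If $\epsilon=0$, it is asymptotically stable when
$\beta_x\neq\beta_y$ and neutrally stable when $\beta_x=\beta_y$.
\item[(c)] If $\epsilon<0$, it is asymptotically stable when
$h^2>h_c^2$ and unstable when $h^2<h_c^2$, where
\begin{equation}
h_c^2=\frac{|\epsilon|}{3g}
\left[1+\frac{(3g+\epsilon)^2}{3(2+\epsilon)^2}\right]
\label{eq:threshold}
\end{equation}
for $\epsilon\neq-2$, and $h_c^2=\infty$ for $\epsilon=-2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $p^*=(1/3,1/3,1/3)$. Every row and column of $A$ sums to
$\epsilon$, so the fitnesses are equal at $p^*$, and $A$ maps $T$ into
itself. The linear part of Eq.~\eqref{eq:repl} is therefore
$\frac19\sum_j(\Delta f_i-\Delta f_j)=\frac13\Delta f_i$, where
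$\Delta f=2A\Delta p$. Thus $J=\frac23A$ on $T$.

Let $\zeta=\exp(2\pi\ii/3)$. The vector $e=(1,\zeta^2,\zeta)$ satisfies
$Ae=[(1+\epsilon)\zeta-\zeta^2]e$. If we identify $\mathbb{C}$ with $T$
through $u\mapsto\re(ue)$, then $J$ becomes multiplication by
\[
a=\alpha+\ii\omega,\qquad
\alpha=-\frac{\epsilon}{3},\qquad
\omega=\frac{2+\epsilon}{\sqrt3}.
\]
If the fitnesses are equal at $p$, then $A(p-p^*)$ lies in $T$ and has
equal entries, so it vanishes. Because $a\neq0$, this forces $p=p^*$,
which proves uniqueness.

Choose the unit of time so that $\beta_x+\beta_y=1$, and hence
$4\beta_x\beta_y=1-h^2$. Let $u,v\in\mathbb{C}$ represent $\Delta x$
and $\Delta y$. By Eq.~\eqref{eq:linear}, the linearized dynamics are
\[
\frac{d}{dt}\begin{pmatrix}u\\v\end{pmatrix}
=\begin{pmatrix}
\beta_x(a-g)&\beta_x(a+g)\\
\beta_y(a+g)&\beta_y(a-g)
\end{pmatrix}
\begin{pmatrix}u\\v\end{pmatrix}.
\]
The eigenvalues of this matrix are the roots $\lambda_1,\lambda_2$ of
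\begin{equation}
P(\lambda)=\lambda^2+(g-a)\lambda-(1-h^2)ga .
\label{eq:eigen}
\end{equation}
Those of the real system are these roots and their conjugates. Set
\[
d=g-\alpha,\qquad Q=(gh^2-\alpha)\omega^2-\alpha d^2,
\]
and note that $\re\lambda_1+\re\lambda_2=-d$. We show that the
equilibrium is asymptotically stable if $Q>0$ and unstable if $Q<0$.

Suppose that $d>0$. Then one root, say $\lambda_1$, has a negative real
part. Put $\tau=(1-h^2)g/d>0$, so that
$P(\lambda)=\lambda(\lambda-\ii\omega)+d(\lambda-\ii\tau\omega)
-\tau d\alpha$ and $(1-\tau)d=gh^2-\alpha$. The translated roots
$z_j=\lambda_j-\ii\tau\omega$ have the real product
\begin{equation}
z_1z_2=P(\ii\tau\omega)=\tau(1-\tau)\omega^2-\tau d\alpha
=\frac{\tau}{d}\,Q .
\label{eq:product}
\end{equation}
Hence $z_2$ is a positive multiple of $Q\bar z_1$. Since
$\re z_j=\re\lambda_j$, it follows that $\re\lambda_2$ has the sign of
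$-Q$, as required.

Suppose that $d\le0$. Then $\alpha\ge g$, so $Q\le0$, and we check that
some root has a positive real part. For $d<0$, this follows from the
sum of the roots. For $d=0$, the real parts sum to zero, and they are
nonzero because $P(\ii t)=-t^2+\omega t-(1-h^2)g(g+\ii\omega)$ has no
real zero $t$. Indeed, it is nonreal if $\omega\neq0$ and negative if
$\omega=0$.

We now read off the sign of $Q$. If $\epsilon>0$, then $\alpha<0$ and
$Q>0$, which is (a). If $\epsilon<0$ and $\epsilon\neq-2$, then
$Q=g\omega^2(h^2-h_c^2)$. If $\epsilon=-2$, then either
$Q=-\alpha d^2<0$ or $d=0$, and both cases are unstable. This gives
(c). If $\epsilon=0$, then $Q=4gh^2/3$, which is positive for
$\beta_x\neq\beta_y$.

There remains the case $\epsilon=0$, $\beta_x=\beta_y=1/2$, in which
$dp/dt=R(p)$. Here $\sum_if_i=\sum_if_ip_i=0$, so $p_1p_2p_3$ is
conserved. This product has a strict maximum at $p^*$. A trajectory
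that starts at a nearby $p\neq p^*$ therefore stays near $p^*$ without
converging to it. The difference $q=x-y$ obeys $dq/dt=L(p)q$, and $|q|$
does not increase, because $L(p)$ is close to $-g$ on $T$. The
equilibrium is thus neutrally stable, which completes (b).
\end{proof}

For fixed $g$ and small negative $\epsilon$, Eq.~\eqref{eq:threshold}
reads
\[
h_c^2=\left(\frac{1}{3g}+\frac{g}{4}\right)|\epsilon|+O(\epsilon^2).
\]
A relative difference of order $\sqrt{|\epsilon|}$ between the rates is
therefore enough to overcome the instability. In contrast, no pair of
rates succeeds when $\epsilon\le-3g$, because then $d\le0$.

\section{Other games and more than two rates}\label{sec:general}

This section is not needed for Theorem~\ref{thm:main}. It shows that
the damping does not depend on cyclic symmetry. Consider any game as in
Sec.~\ref{sub:replicator}, played by finitely many groups. Group $k$
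has relative size $w_k>0$, where $\sum_kw_k=1$, adaptation rate
$\beta_k>0$, and strategy distribution $x^{(k)}$.
Equation~\eqref{eq:extended} generalizes to
\begin{equation}
\frac{dx^{(k)}}{dt}=2\beta_kL(p)x^{(k)},\qquad p=\sum_kw_kx^{(k)} .
\label{eq:many}
\end{equation}

\begin{theorem}\label{thm:general}
Let $G$ be as in Sec.~\ref{sub:replicator}. Let $p^*$ be an interior
equilibrium of the replicator dynamics at which every eigenvalue of $J$
is nonzero and has a nonpositive real part. If the $\beta_k$ are not
all equal, then the state with $x^{(k)}=p^*$ for all $k$ is
asymptotically stable under Eq.~\eqref{eq:many}.
\end{theorem}

\begin{proof}
Equation~\eqref{eq:linear} applies to each $x^{(k)}$. Suppose that the
linearization has an eigenvalue $2\lambda$ with $\re\lambda\ge0$. Let
$(u_k)$ be a complex eigenvector, and put $u=\sum_kw_ku_k$. Then
\[
gu_k=\phi_k(J+g)u,\qquad \phi_k=\frac{1}{1+\lambda/(g\beta_k)} .
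\]
In particular, $u\neq0$. Averaging gives $gu=\phi(J+g)u$, where
$\phi=\sum_kw_k\phi_k$. Thus $\phi\neq0$, and $g(1/\phi-1)$ is an
eigenvalue of $J$.

If $\lambda=0$, this eigenvalue is zero, which is excluded. If
$\lambda\neq0$, the $\phi_k$ are not all equal. Moreover,
$\re(1/\phi_k)\ge1$, that is, $|\phi_k|^2\le\re\phi_k$. Strict
convexity now gives
\[
|\phi|^2<\sum_kw_k|\phi_k|^2\le\re\phi .
\]
Hence $\re(1/\phi)>1$, and $J$ has an eigenvalue with a positive real
part, which is also excluded.
\end{proof}

Both ingredients of this argument have precedents. Averaging individual
responses to obtain an eigenvalue equation is standard for coupled
oscillators (Mirollo and Strogatz, 1990), and convex hulls of such
responses are used to prove the stability of heterogeneous networks
(Lestas and Vinnicombe, 2006).

\section{Discussion}

\subsection{Summary of the results}

Masuda's stability theorem follows from the linearization
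\eqref{eq:linear}, the quadratic \eqref{eq:eigen}, and the single
evaluation \eqref{eq:product}. The argument holds for every $\epsilon$
and replaces the first-order condition by the exact threshold
\eqref{eq:threshold}. Theorem~\ref{thm:general} gives a geometric
reason for the damping. Groups with different rates follow an
oscillation with different lags, so their responses $\phi_k$ are
distinct points of the disk $|\phi|^2\le\re\phi$. The average response
lies strictly inside the disk, where it can sustain the oscillation
only if the game itself is unstable.

\subsection{Relation to the Routh-Hurwitz calculation}

The following comparison plays no part in the proofs. If
$\lambda^2+b\lambda+c$ is multiplied by
$\lambda^2+\bar b\lambda+\bar c$, the third Hurwitz minor of the
resulting quartic is
$4|b|^2[\re(b)\re(b\bar c)-(\im c)^2]$. In the original unit of time,
the minor on which Masuda's analysis turns therefore factors as
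\[
|H_3|=4(\beta_x+\beta_y)^6(1-h^2)\,g\,|g-a|^2\,Q .
\]
At $\epsilon=0$, this is exactly his expression. The terms of first
order in $\epsilon$ also agree, apart from a misprint in the arXiv
version: the factor $(2C_x^2+3C_xC_y+2C_y)^2$, where $C_x=g\beta_x$ and
$C_y=g\beta_y$, should read $3C_x^2+2C_xC_y+3C_y^2$.

\subsection{The results are local and deterministic}

Like the original theorem, ours make no statement about global
convergence or about extinction in finite populations. On the boundary
$h=h_c$ with $\epsilon<0$, there is a pair of imaginary eigenvalues,
and neither analysis decides nonlinear stability. The assumption
$G(0)>0$ is essential to both. For the rule $G(s)=\max(s,0)$ used in
Masuda's simulations, every state with $p=p^*$ is an equilibrium, so
none of these states is asymptotically stable.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}
\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

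\item Coddington, E.A., Levinson, N., 1955. Theory of Ordinary
Differential Equations. McGraw-Hill, New York.

\item Como, G., Fagnani, F., Zino, L., 2021. Imitation dynamics in
population games on community networks. IEEE Trans. Control Netw. Syst.
8, 65--76. arXiv:2009.10020.

\item Frank, E., 1946. On the zeros of polynomials with complex
coefficients. Bull. Amer. Math. Soc. 52, 144--157.

\item Hofbauer, J., Sigmund, K., 1998. Evolutionary Games and
Population Dynamics. Cambridge University Press, Cambridge.

\item Kerr, B., Riley, M.A., Feldman, M.W., Bohannan, B.J.M., 2002.
Local dispersal promotes biodiversity in a real-life game of
rock-paper-scissors. Nature 418, 171--174.

\item Lestas, I., Vinnicombe, G., 2006. Scalable decentralized robust
stability certificates for networks of interconnected heterogeneous
dynamical systems. IEEE Trans. Automat. Control 51, 1613--1625.

\item Masuda, N., 2008. Oscillatory dynamics in evolutionary games are
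suppressed by heterogeneous adaptation rates of players. J. Theor.
Biol. 251, 181--189. arXiv:0803.1023.

\item Masuda, N., Konno, N., 2006. Networks with dispersed degrees save
stable coexistence of species in cyclic competition. Phys. Rev. E 74,
066102.

\item Mirollo, R.E., Strogatz, S.H., 1990. Amplitude death in an array
of limit-cycle oscillators. J. Stat. Phys. 60, 245--262.

\item Mobilia, M., 2010. Oscillatory dynamics in rock-paper-scissors
games with mutations. J. Theor. Biol. 264, 1--10.

\item Sch\"utt, M., Claussen, J.C., 2010. Stabilization of biodiversity
in the coevolutionary rock-paper-scissors game on complex networks.
arXiv:1003.2922.

\item Sinervo, B., Lively, C.M., 1996. The rock-paper-scissors game and
the evolution of alternative male strategies. Nature 380, 240--243.

\item Szolnoki, A., Mobilia, M., Jiang, L.-L., Szczesny, B., Rucklidge,
A.M., Perc, M., 2014. Cyclic dominance in evolutionary games: a review.
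J. R. Soc. Interface 11, 20140735.

\item Zeeman, E.C., 1980. Population dynamics from game theory. In:
Global Theory of Dynamical Systems, Lecture Notes in Mathematics 819.
Springer, Berlin, pp.~471--497.

\end{list}

\end{document}
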